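# Provable Absorption under Key Leakage: A Sharp Law for Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

A keyed quantizer *absorbs* a perturbation if it sends the clean and the perturbed input to the same point. Absorption gives provable adversarial detection, but the classical guarantees treat the key as either perfectly secret or fully public. We determine what happens in between. Fix any two norms on $\mathbb R^d$, one for the attack and one for the quantization error. Suppose that some quantizer absorbs perturbations of size $r$ when its key is secret. We construct another, with the same error bound, that absorbs perturbations of size
$$\Omega\left(\frac{r}{\min\{\lambda,\ \sqrt{\lambda\ln(ed/\lambda)}\}}\right)$$
when the attacker learns any $1\le\lambda\le d$ bits of information about the key. The union bound would lose a factor $2^\lambda$. Our loss is optimal up to an absolute constant for every $d$ and $\lambda$, even if the two norms must coincide. The main tool is a Gaussian approximation theorem with an exponential rate: if a symmetric convex body supports a density with Fisher matrix at most the identity, then its $O(\sqrt k)$-dilate supports a log-concave density whose Fisher information relative to the standard Gaussian is $O(de^{-k})$.

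## 1 Introduction

Several adversarial detectors compare an input with a quantized copy of it [1, 2]. If quantization removes the perturbation, the copy behaves exactly as it would for the clean input, and a change in the network's prediction exposes the attack. Kaul et al. [1] make the quantizer depend on a secret key. They round each pixel up or down to a prime according to a secret bit, and they bound the perturbation that a single pixel absorbs.

Their work leaves two questions open. A guarantee for one pixel says little about a whole image. Moreover, a deployed key does not stay secret, since every decision of the detector can reveal something about it. In the last experiment of [1], detection falls from 86.7% to 55.17% as the key is disclosed, and no theorem covers this regime. We therefore ask: *how large a perturbation can the best keyed quantizer absorb after $\lambda$ bits have leaked?*

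**Our insight.** A quantizer that works with a secret key yields a noise distribution with small Fisher information. This controls the variance of the score in each direction, whereas resisting leakage requires control of many directions at once. We show that convexity of the set of allowed errors is enough to close this gap. After a small dilation, that set supports noise whose score is almost Gaussian.

**Contributions.**
(i) We prove that $\lambda\le d$ leaked bits cost at most a factor $O(\min\{\lambda,\sqrt{\lambda\ln(ed/\lambda)}\})$ in radius, for every pair of norms (Theorem 2). This factor is sharp throughout the range (Theorem 3).
(ii) We prove the Gaussian approximation theorem behind this bound (Theorem 4). It also determines the secret-key radius of every pair of norms up to a factor $O(\sqrt{\ln(ed)})$.
(iii) We settle the $\ell_\infty$ setting of [1]. At unit error the optimal radius has order $1/\sqrt{d\lambda}$, while pixelwise quantizers cannot exceed order $1/d$ even with a secret key (Proposition 1 and Theorem 1).
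(iv) We derive a detection guarantee against computationally unbounded adaptive attackers (Corollary 2).

## 2 Related Work

**Detection methods** based on quantization include feature squeezing [2] and prime quantization [1]. Adaptive attacks have defeated many input transformations [3]. Certificates are available from randomized smoothing [4] and from Lipschitz margins [5], and Tramèr [6] relates robust detection to robust classification. These certificates concern a predicted label. Absorption preserves the quantized representation itself, and hence every statistic computed from it.

**Random partitions** describe the two endpoints of our problem. A secret key corresponds to a *separating* partition and a public key to a *padded* partition; see [7] for recent algorithms for both. Charikar et al. [8] found the Euclidean separation rate $\Theta(\sqrt d)$. Kindler, O'Donnell, Rao and Wigderson [9] gave a rounding scheme with bounded $\ell_\infty$ error and dimension-free sensitivity in $\ell_2$. Naor's monograph [10] develops the theory for general norms and relates it to isoperimetry and Dirichlet eigenvalues. For a single norm, the separation rate lies between orders $\sqrt d$ and $d$, and the padding rate has order $d$. Separators for sets of points appear in hypergraph partitioning [11], with probabilistic separation of distant points in place of a sure error bound.

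**Differential privacy** has an analogous interpolation. Answering $d$ counting queries with $(1,2^{-\lambda})$-privacy requires error of order $\sqrt{d\lambda}$ [12], and bounded noise achieves this for most of the range $\lambda\le d$ [13]. The $\ell_\infty$ case of Theorem 1 is a counterpart of those results.

**Analytic tools.** We use Bobkov's bound on moments of scores [14] and Eldan's stochastic localization [15]. The use of localization to compare a log-concave vector with a Gaussian in an arbitrary norm is due to Eldan and Lehec [16]; see also [17]. We assume no log-concavity, and we run several independent localizations to obtain an exponential rate.

*To our knowledge, the optimal loss between separating and padded partitions was not previously known for general norms. In particular, the square-root dependence suggested by Gaussian noise turns out to be false in general.*

## 3 Preliminaries

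A *body* is a compact, convex, origin-symmetric subset of $\mathbb R^d$ with nonempty interior. We write $\|\cdot\|_D$ for the norm with unit ball $D$, $B_p$ for the unit ball of $\ell_p^d$, and $|\cdot|$ for the Euclidean norm. The vector $G$ is standard Gaussian, with law and density $\gamma$. The letters $c,C$ denote positive absolute constants, whose values may change.

**Definition 1 (Keyed quantizer).** A *$D$-quantizer* consists of a random key $\kappa$ and a jointly measurable map $(\kappa,x)\mapsto Q_\kappa(x)$ such that $x-Q_\kappa(x)\in D$ for all $\kappa$ and all $x\in\mathbb R^d$.

**Definition 2 (Failure under leakage).** For a body $K$ and an integer $\lambda\ge0$, let
$$\mathrm{Fail}_\lambda(Q,K)=\sup_{x}\ \sup_{S\subset K,\ \#S\le2^\lambda}\ \Pr_\kappa\big[Q_\kappa(x+v)\ne Q_\kappa(x)\text{ for some }v\in S\big].$$
For $\lambda=\infty$, take $S=K$ and use outer probability.

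This is exactly the best success probability of an attacker who knows $x$, asks $\lambda$ adaptive yes/no questions about the key, and then picks a perturbation in $K$. Once its coins are fixed, such an attacker has at most $2^\lambda$ possible outputs. Conversely, $\lambda$ questions suffice to identify a successful element of $S$.

**Example.** Let $d=1$, and round to the nearest point of $2\mathbb Z+\kappa$, with $\kappa$ uniform on $[0,2]$. For $K=[-\varepsilon,\varepsilon]$ and $\varepsilon\le1$, the failure probability is $\varepsilon/2$ when $\lambda=0$ and $\varepsilon$ when $\lambda\ge1$.

**Definition 3 (Fisher information).** For a density $f$, set
$$J(f)=\int(\nabla\ln f)(\nabla\ln f)^{\top}f,\qquad I(f\mid\gamma)=\int|\nabla\ln f(x)+x|^2f(x)\,dx,$$
where the integrals are over $\{f>0\}$. The vector $\nabla\ln f$ is the *score* of $f$.

For $\lambda\in\{1,2,\dots,\infty\}$ we write throughout
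$$\ell=\min\{\lambda,d\},\qquad \omega_d(\lambda)=\min\Big\{\ell,\ \sqrt{\ell\ln(ed/\ell)}\Big\}.$$

Definitions 1 and 2 are invariant under invertible linear maps. In particular, if $Q$ is a $tD$-quantizer, then $Q'(x)=Q(tx)/t$ is a $D$-quantizer, and
$$\mathrm{Fail}_\lambda(Q',\varepsilon K)=\mathrm{Fail}_\lambda(Q,t\varepsilon K).\tag{1}$$

**Problem statement.** Given only that some $D$-quantizer has small $\mathrm{Fail}_0(Q,rK)$, find the best possible bound on $\mathrm{Fail}_\lambda(Q',\varepsilon K)$ over $D$-quantizers $Q'$.

## 4 The Keyed Carving Detector

Our quantizers use the standard correlated sampling construction of [8, 9, 10]. The work lies in choosing its noise density.

**Carving.** Let $f$ be a bounded density supported in $D$ and bounded away from zero on some ball. The key is a unit-intensity Poisson process of points $(y,u,t)\in\mathbb R^d\times[0,\infty)^2$. On input $x$, output the coordinate $y$ of the point with smallest $t$ that satisfies $u<f(x-y)$. Almost surely this is defined for all $x$. For the remaining keys, output $x$.

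**Level-set carving.** If $f$ is log-concave, first draw a level $a>0$ with density $\mathrm{vol}\{f>a\}$ and add it to the key. Then carve with the uniform density on the closure of $\{f>a\}$.

Both constructions give $D$-quantizers. In both, the error $x-Q_\kappa(x)$ has density $f$ for each fixed $x$. The following bounds, proved in Appendix A, hold for every $x$ and every bounded set $S$.

**Lemma 1 (Envelope bound).** Suppose that $0\le f_-\le f(\cdot+v)\le f_+$ for all $v\in S\cup\{0\}$, with $f_\pm$ integrable. Then carving absorbs all of $S$ with probability at least $\int f_-/\int f_+$.

**Lemma 2 (Score bound).** Suppose that $f$ is log-concave and lies in $W^{1,1}(\mathbb R^d)$, and let $Y\sim f$. Then level-set carving fails to absorb all of $S$ with probability at most $2\,\mathbb E\sup_{v\in S}|\langle\nabla\ln f(Y),v\rangle|$.

**Algorithm.** Let $c_Z$ be the classifier to be protected, and let $c_P$ be any classifier on quantized inputs. The detector accepts $x'$ if $c_Z(x')=c_P(Q_\kappa(x'))$ and flags it otherwise.

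## 5 Geometric Foundations and Guarantees

We first treat the case where attack and error are measured in the same norm, and then turn to the general law. All proofs are in the appendices.

### 5.1 Pixel-Level Absorption

A quantizer is *pixelwise* if $Q_\kappa(x)_j$ depends only on $\kappa$, $j$ and $x_j$. Prime quantization has this form.

**Proposition 1 (Pixelwise barrier).** Every pixelwise $B_\infty$-quantizer satisfies
$$\mathrm{Fail}_0(Q,\varepsilon B_\infty)\ge1-(1+\varepsilon/2)^{-d}.$$

**Remarks.** A randomly shifted grid has $\mathrm{Fail}_\infty(Q,\varepsilon B_\infty)\le d\varepsilon$. Thus secrecy improves the radius of pixelwise quantizers by at most a constant factor.

### 5.2 Image-Level Absorption

**Theorem 1 (Matched norms).** For every body $D$, every $D$-quantizer $Q$, and all $\lambda\ge1$ and $\varepsilon>0$,
$$\mathrm{Fail}_\lambda(Q,\varepsilon D)\ge c\min\{1,\varepsilon\sqrt{d\ell}\}.$$
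For each of $D=B_\infty$ and $D=B_2$, a single $D$-quantizer satisfies $\mathrm{Fail}_\lambda(Q,\varepsilon D)\le C\varepsilon\sqrt{d\ell}$ for all $\lambda\ge1$ and $\varepsilon>0$. For $B_\infty$ one may take $C=4\pi$.

**Remarks.** In these two norms a secret key gains a factor of order $\sqrt d$. The attacker must learn order $d$ bits to remove that gain.

### 5.3 The Price of Leakage

The next two theorems are our main result.

**Theorem 2 (Leakage law).** Let $K,D\subset\mathbb R^d$ be bodies. Suppose that some $D$-quantizer $Q$ has $\mathrm{Fail}_0(Q,rK)\le1/4$. Then for every $\lambda\in\{1,2,\dots,\infty\}$ there is a $D$-quantizer $Q'$ such that
$$\mathrm{Fail}_\lambda(Q',\varepsilon K)\le C\,\omega_d(\lambda)\,\frac{\varepsilon}{r}\qquad\text{for all }\varepsilon>0.$$

**Theorem 3 (Sharpness).** For every $d$ and $\lambda\ge1$ there is a body $B$, with $B_\infty\subset B\subset\sqrt d\,B_2$, such that the following hold for all $\varepsilon>0$.

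1. Some $B$-quantizer has $\mathrm{Fail}_0(Q,\varepsilon B)\le2\pi\sqrt d\,\varepsilon$.
2. Every $B$-quantizer has $\mathrm{Fail}_\lambda(Q,\varepsilon B)\ge c\min\{1,\omega_d(\lambda)\sqrt d\,\varepsilon\}$.

Moreover, the infimum of $\mathrm{Fail}_\lambda(Q,\varepsilon B_2)$ over $B_\infty$-quantizers is within absolute constant factors of $\min\{1,\omega_d(\lambda)\varepsilon\}$.

**Remarks.** The law has three regimes. The loss is linear in $\lambda$ up to about $\ln d$ bits. It then grows as $\sqrt{\lambda\ln(ed/\lambda)}$, and it stays at $\sqrt d$ from $d$ bits onward. Euclidean attacks with per-pixel error bounds are extremal in all three regimes.

Changing the quantizer is necessary. Consider carving with the density $\prod_i\cos^2(\pi x_i/2)$ on $B_\infty$, as in [9]. It has $\mathrm{Fail}_0(Q,\varepsilon B_2)=O(\varepsilon)$, but its score coordinates have tails of order $t^{-3}$. For finite $S$, Lemma 1 is an equality when $f_\pm$ are the pointwise maximum and minimum. Taking $S=\{\varepsilon e_1,\dots,\varepsilon e_{2^\lambda}\}$ with $2^\lambda\le d$ then gives failure of order $2^{\lambda/3}\varepsilon$ as $\varepsilon\to0$.

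### 5.4 Bridge to Gaussian Noise

**Theorem 4 (Exponential Gaussian approximation).** Suppose that a body $D$ supports a smooth density $f$ with $J(f)\preceq \mathrm{Id}$. Then, for every integer $k\ge1$:

1. $\mathbb E\,\mathrm{dist}(G,\,2e^2\sqrt k\,D)^2\le de^{-k}$, where the distance is Euclidean.
2. $\gamma(C\sqrt k\,D)\ge\exp(-de^{-k})$.
3. $C\sqrt k\,D$ supports a log-concave density $h\in W^{1,1}(\mathbb R^d)$ with $I(h\mid\gamma)\le12de^{-k}$.

**Geometric insight.** One sample from $f$ contains Gaussian noise in a random set of directions. With $k$ independent samples, the expected number of directions that receive too little noise is at most $de^{-k}$. Their normalized sum lies in $\sqrt k\,D$ by convexity. For Theorem 2 we take $k\approx\ln(ed/\ell)$. The non-Gaussian part of the score then has size $O(\sqrt\ell)$, which is no more than a $\lambda$-bit attacker already gains against Gaussian noise.

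Theorem 4 also estimates the radius $r$ in Theorem 2. Let $r(K,D)$ be the supremum of the radii that satisfy its hypothesis, and set
$$\Gamma(K,D)=\inf\{\mathbb E\|TG\|_D:\ T\text{ a }d\times d\text{ matrix},\ K\subset TB_2\}.$$

**Corollary 1 (Secret-key radius).** For all bodies $K$ and $D$,
$$c\le r(K,D)\,\Gamma(K,D)\le C\sqrt{\ln(ed)}.$$

### 5.5 Risk Control

**Corollary 2 (Detection under leakage).** Let $(x,y)$ be a random labeled input, independent of the key, and let $\alpha=\Pr[c_P(Q_\kappa(x))\ne y]$. An attacker knows $x,y,c_Z,c_P$, learns $\lambda_0$ bits about the key, and observes $q$ adaptively chosen decisions of the detector. It then submits $x'\in x+\varepsilon K$. We have
$$\Pr[x'\text{ is accepted and }c_Z(x')\ne y]\le\alpha+\mathrm{Fail}_{\lambda_0+q}(Q,\varepsilon K).$$
The clean input is flagged with probability at most $\alpha+\Pr[c_Z(x)\ne y]$.

For our quantizers, $\alpha$ is the ordinary test error of $c_P$ under independent additive noise. No regularity of either classifier is needed. With per-pixel error $\Delta$, $\ell_\infty$ budget $\varepsilon$ and $\lambda_0+q\ge1$, Theorem 1 bounds the attack's success by
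$$\alpha+\frac{4\pi\varepsilon}{\Delta}\sqrt{d\min\{\lambda_0+q,\,d\}}.$$

## 6 Conclusion

We determined the worst-case cost of key leakage for quantizers on normed spaces, up to an absolute constant, in every dimension and for every amount of leakage. The cost is at most linear in the number of leaked bits, and it is within a factor $O(\sqrt{\ln(ed)})$ of a square-root bound. A natural next problem is to find a geometric formula for the optimal leakage curve of each individual pair of norms.

## 7 Limitations and Scope

The results are information-theoretic. We do not bound key length or running time, and we report no experiments. The quantizer in Theorem 2 depends on the leakage budget. The lower bounds concern exact absorption at a worst-case input in $\mathbb R^d$. They do not restrict detectors that exploit a particular data distribution or draw fresh randomness for each input.

## Appendix A. Proofs for Carving

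**Proof of Lemma 1.** Among the Poisson points with $u<f_+(x-y)$, take the one with smallest $t$. Its pair $(y,u)$ is uniform on that region. With probability $\int f_-/\int f_+$, it satisfies $u<f_-(x-y)$. In that case every input $x+v$ with $v\in S\cup\{0\}$ selects it. ∎

**Proof of Lemma 2.** Let $M$ be the closed convex hull of $S\cup(-S)$. Its support function is $h_M(z)=\sup_{v\in S}|\langle z,v\rangle|$. For a compact convex set $A$ with nonempty interior and outer normal $n$, put
$$\mathrm{Per}_M(A)=\int_{\partial A}h_M(n),\qquad w=\frac{\mathrm{Per}_M(A)}{\mathrm{vol}\,A}.$$
By Brunn–Minkowski, $t\mapsto\ln\mathrm{vol}(A+tM)$ is concave. Its right derivative at zero is $w$, so $\mathrm{vol}(A+M)\le e^w\,\mathrm{vol}\,A$.

Let $A_-=\{z:z+M\subset A\}$. We claim that $\mathrm{vol}\,A_-\ge(1-w)\,\mathrm{vol}\,A$. Suppose first that $A$ is a polytope. For each facet $F$, choose $u_F\in M$ maximizing $\langle n_F,\cdot\rangle$. If $z\in A\setminus A_-$, let $t<1$ be maximal with $z+tM\subset A$. Then $z+tu_F\in F$ for some $F$. Hence $A\setminus A_-$ is covered by the prisms $F-[0,1]u_F$, whose volumes sum to $\mathrm{Per}_M(A)$. The general case follows by approximating $A$ from inside, since $\mathrm{Per}_M$ is a multiple of a mixed volume and is therefore continuous.

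By Lemma 1, carving with the uniform density on $A$ fails with probability at most
$$1-(1-w)_+e^{-w}\le \frac{2\,\mathrm{Per}_M(A)}{\mathrm{vol}\,A}.\tag{2}$$
Averaging over the level and applying the coarea formula gives the bound
$$2\int_0^\infty\mathrm{Per}_M(\{f>a\})\,da=2\int h_M(\nabla f).\qquad∎$$

We will use the standard maximal inequality and Cauchy–Schwarz in the following form. If $S\subset\rho B_2$ and $\#S\le2^\lambda$, with no restriction on size when $\lambda=\infty$, then
$$\mathbb E\sup_{v\in S}|\langle G,v\rangle|\le\rho\min\Big\{\sqrt{2(\lambda+1)\ln2},\ \sqrt d\Big\}\le2\rho\sqrt\ell.\tag{3}$$
The same bound holds with a vector of independent uniform signs in place of $G$.

**Proof of the upper bounds in Theorem 1.** For $B_\infty$, use $f(x)=\prod_i\cos^2(\pi x_i/2)$ on $[-1,1]^d$. This density is log-concave and lies in $W^{1,1}$. Its score $\xi$ has independent symmetric coordinates with $\mathbb E\xi_i^2=\pi^2$.

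Condition on the magnitudes $|\xi_i|$. For $v\in\varepsilon B_\infty$, the vector $(v_i|\xi_i|)_i$ has length at most $\varepsilon|\xi|$. Applying (3) to the signs gives
$$\mathbb E\sup_{v\in S}|\langle\xi,v\rangle|\le2\varepsilon\sqrt\ell\,\mathbb E|\xi|\le2\pi\varepsilon\sqrt{d\ell}.$$
Lemma 2 gives the claim. Since $\mathbb E|\langle\xi,v\rangle|\le\pi|v|$, this quantizer also satisfies the bound of [9]:
$$\mathrm{Fail}_0(Q,\varepsilon B_2)\le2\pi\varepsilon.\tag{4}$$

For $B_2$, carve with the uniform density on $B_2$. By (2) and (3), the failure probability is at most $2d\,\mathbb Eh_M(G)/\mathbb E|G|\le C\varepsilon\sqrt{d\ell}$. ∎

## Appendix B. From a Secret Key to Smooth Noise

**Proof roadmap.** The hypothesis of Theorem 2 concerns one scale and an arbitrary measurable quantizer. Lemma 3 converts it into a bound on derivatives. Lemma 4 upgrades that bound to moments of the score.

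Here and below, $\Omega_R=[-R,R]^d$, and $o(1)$ refers to $R\to\infty$.

**Lemma 3.** Suppose that a $D$-quantizer has $\mathrm{Fail}_0(Q,K)\le1/4$. Then $D$ supports a smooth density $f$ with $\|\partial_vf\|_1\le b:=273$ for all $v\in K$.

*Proof.* Let $X$ be uniform on $\Omega_R$ and independent of the key. Let $P$ be the law of $X-Q_\kappa(X)$, which is supported in $D$. For $v\in K$, the vectors $X+v-Q_\kappa(X)$ and $X+v-Q_\kappa(X+v)$ differ with probability at most $1/4$. The laws of $X$ and $X+v$ have total variation distance $o(1)$, uniformly over $v\in K$. So, for large $R$,
$$\|P-P*\delta_v\|\le2/3\qquad(v\in K),$$
where $\|\cdot\|$ is the total mass of the variation of a signed measure.

Let $P_j$ be the image of $P$ under $x\mapsto x/j^2$. Fix a smooth density $\chi$ supported in $D$, and put $f_0=\chi*P_1*\dots*P_n$. This density is smooth and supported in $3D$.

Fix $v\in K$. Let $\rho_j$ be the uniform measure on the segment $[0,v/j^2]$, and set $E_j=P_j-P_j*\rho_j$. Then $\|E_j\|\le2/3$ and $\|\partial_v\rho_j\|\le2j^2$. Telescoping gives
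$$P_1*\dots*P_n=\sum_{j=1}^nE_1*\dots*E_{j-1}*\rho_j*P_j*\dots*P_n\ +\ E_1*\dots*E_n.$$
Convolve with $\chi$. Differentiate $\rho_j$ in the $j$-th term and $\chi$ in the last term. This yields
$$\|\partial_vf_0\|_1\le\sum_{j\ge1}2j^2(2/3)^{j-1}+(2/3)^n\|\partial_v\chi\|_1.$$
The series equals $90$. For large $n$, the last term is at most $1$ for all $v\in K$. Shrinking by a factor of $3$ finishes the proof. ∎

The next lemma is a directional form of Bobkov's inequality [14], and we follow his argument.

**Lemma 4.** Let $f$ be a smooth, compactly supported density with $\|\partial_vf\|_1\le b$. For an integer $p\ge2$, the convolution $g=f^{*(p+1)}$ satisfies $\|\partial_v\ln g\|_{L^p(g)}\le eb$.

*Proof.* Assume $v\neq0$. Draw $(X,U)$ uniformly under the graph of $f$, and take the component of $\{f>U\}\cap(X+\mathbb Rv)$ that contains $X$. Given this segment, $X$ is uniform on it. Let $a$ be its length in units of $v$. On each line, the number of components integrated over all levels is half the variation of $f$. Hence $\mathbb E[1/a]=\frac12\|\partial_vf\|_1\le b/2$.

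It follows that $g$ is a mixture of measures on lines parallel to $v$. Up to translation, each has the density $q$ of a sum of independent uniform variables on $[0,a_0],\dots,[0,a_p]$, where the $a_i$ are independent copies of $a$.

The function $q$ is proportional to the volume of parallel sections of a $(p+1)$-dimensional box. By Brunn–Minkowski, $q^{1/p}$ is concave on its support. It is symmetric about the midpoint, and $q(t)=t^p/(p!\prod_i a_i)$ for small $t>0$. Therefore $|(q^{1/p})'|^p\le1/(p!\prod_i a_i)$, and
$$\mathbb E\int|q'/q|^p\,q\le\frac{p^p}{p!}\,\mathbb E\frac{\sum_ia_i}{\prod_ia_i}\le e^p(p+1)(b/2)^p\le(eb)^p.$$
For a smooth test function $\zeta$, integrate by parts on each line and apply Hölder's inequality to the mixture. We obtain
$$\Big|\int\zeta\,\partial_vg\Big|\le eb\,\|\zeta\|_{L^{p/(p-1)}(g)}.$$
Duality gives the claim. ∎

## Appendix C. Proof of Theorem 4

**Proof roadmap.** We first bound the distance from a Gaussian vector to a dilate of $D$. Correcting the remaining error over successive scales turns this into a bound on Gaussian measure. We then confine an Ornstein–Uhlenbeck path to a dilate of $D$ and take the associated ground state.

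### C.1 The distance bound

Let $X\sim f$, let $W$ be an independent Brownian motion, and observe $\theta_t=tX+W_t$. Given the observations up to time $t$, the density of $X$ is
$$f_t(x)\propto f(x)\exp\big(\langle\theta_t,x\rangle-t|x|^2/2\big).$$
Let $m_t\in D$ and $A_t\succ0$ be its mean and covariance. The basic identity of stochastic localization [15, 18] says that $m_t$ is a continuous martingale with quadratic covariation $A_t^2\,dt$.

The score of $f_t$ at $X$ equals $\nabla\ln f(X)+W_t$. Consequently $\mathbb EJ(f_t)=J(f)+t\,\mathrm{Id}$. Since $f_t$ is smooth and compactly supported, the Cramér–Rao inequality gives $A_t^{-1}\preceq J(f_t)$. Hence
$$\mathbb EA_t^{-1}\preceq2\,\mathrm{Id}\qquad(0\le t\le1).$$
Apply the scalar inequality $e^{-u^2}\le1/(2u)$, valid for $u>0$, to the eigenvalues of $e^2A_t$. We obtain
$$\mathbb E\exp(-e^4A_t^2)\preceq e^{-2}\,\mathrm{Id}.\tag{5}$$

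Take $k$ independent copies of this process, and define
$$N_t=\sum_{i=1}^k(m_t^{(i)}-m_0)\in2kD,\qquad H_t=\sum_{i=1}^k(A_t^{(i)})^2.$$
The martingale $N$ has quadratic covariation $H_t\,dt$. As in [19], apply the Golden–Thompson inequality $\mathrm{tr}\,e^{U+V}\le\mathrm{tr}(e^Ue^V)$ and (5) to one summand at a time. This gives $\mathbb E\,\mathrm{tr}\exp(-e^4H_t)\le de^{-2k}$.

Put $s^2=ke^{-4}$. For $z\ge0$ we have $(s^2-z)_+\le s^2\exp(k-e^4z)$. Therefore
$$\mathbb E\,\mathrm{tr}(s^2\,\mathrm{Id}-H_t)_+\le s^2de^{-k}.\tag{6}$$

Let $\Phi(x)=\mathrm{dist}(x,2kD)^2$ and $u(t,x)=\mathbb E\Phi(x+s\sqrt{1-t}\,G)$. The function $\Phi$ is convex and has a $2$-Lipschitz gradient. So, for $t<1$,
$$0\preceq\nabla^2u\preceq2\,\mathrm{Id},\qquad\partial_tu=-\tfrac{s^2}{2}\Delta u.$$
The process $N$ is bounded, and $u$ is continuous up to $t=1$. Itô's formula and (6) give
$$0=\mathbb E\Phi(N_1)=u(0,0)+\frac12\,\mathbb E\int_0^1\mathrm{tr}\big[(H_t-s^2\,\mathrm{Id})\nabla^2u(t,N_t)\big]dt\ \ge\ u(0,0)-s^2de^{-k}.$$
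Finally, $u(0,0)=s^2\,\mathbb E\,\mathrm{dist}(G,(2k/s)D)^2$ and $2k/s=2e^2\sqrt k$. This proves part 1.

### C.2 The measure bound

We use a discrete version of the drift method for bounding relative entropy; compare [20]. Let $G_1,G_2,\dots$ be independent standard Gaussian vectors. Let $V_j$ be the Euclidean projection of $G_j$ onto $2e^2\sqrt{k+j}\,D$. Put $R_j=G_j-V_j$ and $R_0=0$, and define
$$\widetilde G_j=G_j-\sqrt2\,R_{j-1}.$$
The vectors $\widetilde G_1,\dots,\widetilde G_{j-1}$ determine $G_1,\dots,G_{j-1}$ recursively. Given them, $\widetilde G_j$ is Gaussian with mean $-\sqrt2R_{j-1}$ and identity covariance. By the chain rule and part 1,
$$\mathrm{KL}\big((\widetilde G_j)_j\,\big\|\,(G_j)_j\big)=\sum_{j\ge1}\mathbb E|R_j|^2\le\sum_{j\ge1}de^{-k-j}\le de^{-k}.$$
The following series converge absolutely almost surely, and
$$\sum_{j\ge1}2^{-j/2}\widetilde G_j=\sum_{j\ge1}2^{-j/2}V_j\in C_1\sqrt k\,D$$
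for an absolute constant $C_1$. On the other hand, $\sum_j2^{-j/2}G_j$ has law $\gamma$. Data processing, applied to the event that the sum lies in $C_1\sqrt k\,D$, gives
$$-\ln\gamma(C_1\sqrt k\,D)\le de^{-k}.$$
This proves part 2.

### C.3 The Fisher information bound

The Lévy–Ciesielski expansion of Brownian motion on $[0,1]$ is
$$W_t=tG_*+\sum_{j\ge0}\sum_{i=1}^{2^j}\tau_{j,i}(t)\,G_{j,i}.$$
Its coefficients are independent standard Gaussian vectors. For each $j$, the tent functions $\tau_{j,i}$ take values in $[0,2^{-j/2-1}]$, and at most one is nonzero at any time.

Require that $G_*\in C_1\sqrt k\,D$ and $G_{j,i}\in C_1\sqrt{k+2j}\,D$ for all $j,i$. By part 2, this has probability at least
$$\exp\Big(-de^{-k}\Big(1+\sum_{j\ge0}2^je^{-2j}\Big)\Big)\ge\exp(-3de^{-k}).$$
On this event, $\sup_{t\le1}\|W_t\|_D\le T$, where $T=C_2\sqrt k$ and $C_2$ is an absolute constant.

Now let $dU_t=-U_t\,dt+\sqrt2\,dW_t$, with $U_0\sim\gamma$ independent of $W$. Suppose that the event above holds for the increments of $W$ on $[i,i+1]$. Integration by parts in the solution formula gives
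$$\|U_{i+t}\|_D\le e^{-t}\|U_i\|_D+3T\qquad(0\le t\le1).$$
If $\|U_i\|_D\le5T$, then $\|U_{i+1}\|_D\le5T$, and the path stays in $8TD$ in between. Let $O$ be the interior of $9TD$. By independence of the increments, for every integer $n\ge1$,
$$\Pr[U_t\in O\text{ for all }t\le n]\ge\gamma(5TD)\exp(-3nde^{-k}).$$

Let $\Lambda$ be the minimum of $\int|\nabla\varphi|^2d\gamma$ over $\varphi\in H_0^1(O)$ with $\int\varphi^2d\gamma=1$. The semigroup of $U$ killed on leaving $O$ has norm $e^{-n\Lambda}$ on $L^2(O,\gamma)$ at time $n$. So the probability above is at most $e^{-n\Lambda}$. Letting $n\to\infty$ gives $\Lambda\le3de^{-k}$.

Let $\varphi$ be the positive minimizer, and set $\psi=\varphi\sqrt\gamma$. The identity
$$\int|\nabla\varphi|^2d\gamma=\int\Big(|\nabla\psi|^2+\big(\tfrac{|x|^2}{4}-\tfrac d2\big)\psi^2\Big)dx$$
shows that $\psi$ is the Dirichlet ground state of $-\Delta+|x|^2/4$ on $O$. The Dirichlet ground state for a convex potential on a bounded convex domain is log-concave [21, Theorem 6.1].

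Thus $h=\psi^2$, extended by zero, is a log-concave density supported in $9TD$. It lies in $W^{1,1}(\mathbb R^d)$ because $\psi\in H_0^1(O)$. Finally, $\nabla\ln h+x=2\nabla\varphi/\varphi$, so $I(h\mid\gamma)=4\Lambda\le12de^{-k}$. ∎

## Appendix D. Proofs of the Leakage Law and Its Corollaries

**Proof of Theorem 2.** Replacing $K$ by $rK$, we may assume $r=1$. Take $f$ and $b$ from Lemma 3. We construct one quantizer for each term in the minimum defining $\omega_d(\lambda)$.

*The linear bound.* Let $\lambda<d$ and $p=\lambda+1$. Set $g=f^{*(p+1)}$ and $\varphi=g^{1/p}$, so that $\|\varphi\|_p=1$. Lemma 4 gives
$$\|\varphi(\cdot+v)-\varphi\|_p\le eb\varepsilon/p\qquad(v\in\varepsilon K).$$
To justify this where $g$ vanishes, integrate the derivative of $(g+\eta)^{1/p}$ along $v$ and let $\eta\downarrow0$.

For $S\subset\varepsilon K$ with $\#S\le2^\lambda$, it follows that
$$\Big\|\max_{v\in S}|\varphi(\cdot+v)-\varphi|\Big\|_p\le2^{\lambda/p}\,\frac{eb\varepsilon}{p}\le z:=\frac{2eb\varepsilon}{p}.$$
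Let $f_-$ and $f_+$ be the minimum and maximum of $g(\cdot+v)$ over $v\in S\cup\{0\}$. The triangle inequality in $L^p$ gives $\int f_-\ge(1-z)_+^p$ and $\int f_+\le(1+z)^p$.

By Lemma 1, carving with $g$ fails with probability at most $2pz=4eb\varepsilon$. This is a $(\lambda+2)D$-quantizer. By (1), we obtain a $D$-quantizer with failure at most $C\lambda\varepsilon$.

*The square-root bound.* Let $\lambda\ge1$ be arbitrary, and put $g=f^{*3}$. This density is supported in $3D$. By Lemma 4, $v^\top J(g)v\le(eb)^2$ for all $v\in K$. In particular $J(g)$ is finite, and it is positive definite because $g$ has compact support. Change coordinates linearly so that
$$J(g)=\mathrm{Id},\qquad K\subset eb\,B_2.\tag{7}$$
Apply Theorem 4 to $3D$ with $k=\lceil\ln(ed/\ell)\rceil$. We get a log-concave density $h$ supported in $C\sqrt k\,D$, with $I(h\mid\gamma)\le5\ell$.

Talagrand's inequality [22] and the Gaussian logarithmic Sobolev inequality [23] state that
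$$W_2(h,\gamma)^2\le2\,\mathrm{KL}(h\,\|\,\gamma)\le I(h\mid\gamma),$$
where $W_2$ is the quadratic Wasserstein distance. So we can couple $Y\sim h$ with $G$ in such a way that
$$\mathbb E|\nabla\ln h(Y)+G|\le\mathbb E|\nabla\ln h(Y)+Y|+\mathbb E|G-Y|\le2\sqrt{5\ell}.$$
For every $S\subset\varepsilon K$ allowed in Definition 2, (3) and (7) now give
$$\mathbb E\sup_{v\in S}|\langle\nabla\ln h(Y),v\rangle|\le eb\varepsilon\big(2\sqrt\ell+2\sqrt{5\ell}\big).$$
Lemma 2 and (1) yield a $D$-quantizer with failure at most $C\varepsilon\sqrt{k\ell}\le C'\varepsilon\sqrt{\ell\ln(ed/\ell)}$.

For $\lambda<d$, use the better of the two quantizers. For $\lambda\ge d$, use the second, since $\omega_d(\lambda)=\sqrt d$. ∎

**Proof of Corollary 1.** For the upper bound, normalize an admissible radius to $1$ and work in the coordinates of (7). By Cramér–Rao, $g$ has variance at least $1$ in every direction. The support function of $3D$ is therefore at least $1$ on the unit sphere, so $B_2\subset3D$. Part 1 of Theorem 4 with $k=\lceil\ln(ed)\rceil$ gives $\mathbb E\|G\|_{3D}\le2e^2\sqrt k+1$. Take $T=eb\,\mathrm{Id}$ in the definition of $\Gamma$.

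For the lower bound, choose $T$ with $K\subset TB_2$ and $\mathbb E\|TG\|_D\le2\Gamma$. Condition $TG$ on $200\Gamma D$, an event of probability at least $0.99$. A shift by $v\in K/10$ moves the Gaussian by at most $0.04$ in total variation distance, and the conditioned law by at most $0.06$. By Lemma 1, carving with that law fails on $v$ with probability at most $0.12$. By (1), $r(K,D)\ge1/(2000\Gamma)$. ∎

**Proof of Corollary 2.** If $x'$ is accepted with a wrong label, then $c_P(Q_\kappa(x'))\ne y$. Hence either $c_P(Q_\kappa(x))\ne y$ or $Q_\kappa(x')\ne Q_\kappa(x)$. Given $(x,y)$ and the attacker's coins, $x'$ takes at most $2^{\lambda_0+q}$ values, so Definition 2 bounds the probability of the second event. A clean input can be flagged only if one of the two classifiers errs. ∎

## Appendix E. Proofs of the Lower Bounds

**Proof roadmap.** In each proof, $X$ is uniform on $\Omega_R$ and independent of the key, and the attack set is chosen independently of both. The averaged failure probability is then at most the supremum in Definition 2. We bound the average from below and let $R\to\infty$.

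### E.1 Proof of Proposition 1

Fix the key and a coordinate, and let $q$ be the corresponding scalar quantizer. Put $N=\lfloor2/\varepsilon\rfloor+1$. Since $N\varepsilon>2$, the function $q$ cannot be constant on $t,t+\varepsilon,\dots,t+N\varepsilon$ for any $t$. Thus $q(t+\varepsilon)\ne q(t)$ on a fraction at least $1/N-o(1)\ge\varepsilon/(2+\varepsilon)-o(1)$ of $[-R,R]$, uniformly in the key.

The coordinates of $X$ are independent. So the perturbation $(\varepsilon,\dots,\varepsilon)$ is absorbed with probability at most $(1+\varepsilon/2)^{-d}+o(1)$. ∎

### E.2 Proof of the lower bound in Theorem 1

Scale so that $\mathrm{vol}\,D=\mathrm{vol}\,B_2$. Let $S$ consist of $m=2^\ell$ independent uniform points of $\varepsilon D$, and let $u$ be their density. Fix the key. Each cell $A=Q_\kappa^{-1}(y)$ lies in $y+D$. Points in cells of volume zero absorb $S$ with probability zero. For any other cell, the expected volume of the points that absorb $S$ is
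$$\int\mathbf 1_A(x)\prod_{i=1}^m\mathbf 1_A(x+v_i)\,u(v_i)\ dx\,dv_1\cdots dv_m.$$

The Brascamp–Lieb–Luttinger inequality [24] applies to the integral of a product of nonnegative functions, each evaluated at a linear combination of the vector variables. It says that the integral does not decrease when each function is replaced by its symmetric decreasing rearrangement. We may therefore replace $A$ by a centered ball of the same volume, with radius $\rho\le1$, and take the $v_i$ uniform in $\varepsilon B_2$.

For $x$ uniform in this ball, absorption implies $|x|+Z\le\rho$, where $Z=\max_i\langle v_i,x/|x|\rangle$ is independent of $|x|$. The absorbed fraction is thus at most
$$\mathbb E(1-Z_+/\rho)_+^d\le\mathbb Ee^{-dZ_+}.$$

A coordinate of a uniform point in $B_2$ has the law of $g_1/|g|$, for a standard Gaussian vector $g\in\mathbb R^{d+2}$. Consider the event that $g_1\ge\sqrt\ell$ and $\sum_{j\ge2}g_j^2\le2(d+1)$. It has probability at least $ce^{-\ell/2}/\sqrt\ell\ge c'2^{-\ell}$. On it, $g_1/|g|\ge\sqrt{\ell/(5d)}$. With $2^\ell$ independent trials, we get $\Pr[Z\ge\varepsilon\sqrt{\ell/(5d)}]\ge c$.

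Every cell therefore has absorbed fraction at most $1-c\min\{1,\varepsilon\sqrt{d\ell}\}$. The cells that meet $\Omega_R$ are disjoint and lie in $\Omega_R+2D$, whose volume is $(1+o(1))\,\mathrm{vol}\,\Omega_R$. Sum over those of positive volume and average over the key. ∎

### E.3 Proof of Theorem 3

Any body with $B_\infty\subset B\subset\sqrt d\,B_2$ satisfies part 1, by (4). For part 2, set
$$L=\big\lfloor\min\{\ell,\ \log_2(d/\ell)\}\big\rfloor,\qquad\text{so that}\qquad\omega_d(\lambda)^2\le\ell(L+2).$$
If $L<16$, take $B=B_\infty$ and apply Theorem 1. Otherwise define
$$n=2^L,\qquad s=\lfloor\ell/L\rfloor,\qquad B=\sqrt d\,B_2\cap\big(B_\infty+\sqrt{ds}\,B_1\big).$$
Then $s\ge1$, $sn\le d$, $n^s\le2^\ell$, and $L\sqrt s\ge c\,\omega_d(\lambda)$.

**The attack sets.** Form $\lfloor d/(sn)\rfloor$ disjoint *groups* of coordinates, each consisting of $s$ *blocks* of size $n$. Together they cover at least $d/2$ coordinates. Put $a=\min\{1,\varepsilon\sqrt{d/s}\}$.

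For a group $g$, let $S_g$ consist of the vectors $a(e_{i_1}+\dots+e_{i_s})$, with one index chosen from each of its blocks. There are $n^s\le2^\ell$ such vectors. Each has Euclidean norm at most $\varepsilon\sqrt d$ and $\ell_1$ norm at most $\varepsilon\sqrt{ds}$. Hence $S_g\subset\varepsilon B$.

**Most groups are good.** Fix $z\in B$. Call a coordinate *bad* if $|z_i|>2$. There are at most $\sqrt{ds}$ bad coordinates, so they form a fraction at most $2\sqrt{s/d}\le2n^{-1/2}$ of the covered ones.

Call a block bad if it has more than $n^{3/4}$ bad coordinates, and call a group bad if more than half of its blocks are bad. All other coordinates, blocks and groups are *good*. Two applications of Markov's inequality show that the fraction of bad groups is at most $4n^{-1/4}\le1/4$.

**An expanding system of weights.** Let $\beta=(\ln n)/40$ and $w(t)=\exp(\beta\max\{-2,\min\{t,3\}\})$. For a coordinate $i$ in a block $\mathcal B$, define
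$$\pi_i(z)=\frac{w(z_i)}{\sum_{j\in\mathcal B}w(z_j)}\qquad(z\in\mathbb R^d).$$
The ratio of any two values of $w$ is at most $n^{1/8}$. So $\pi_i\le n^{-7/8}\le1/2$.

The function $t\mapsto\pi_i(z+te_i)$ is nondecreasing. If $i$ is good, its derivative on $(0,a)$ is $\beta\pi_i(1-\pi_i)$, which is at least $\beta\pi_i(z)/2$. In a good block, the bad coordinates carry total weight at most $n^{-1/8}\le1/4$. Consequently,
$$\sum_{i\in\mathcal B}\pi_i(z+ae_i)\ge\begin{cases}1+3\beta a/8&\text{if }\mathcal B\text{ is good},\\ 1&\text{in every case}.\end{cases}$$

For $v=a(e_{i_1}+\dots+e_{i_s})\in S_g$, put $\pi_v=\prod_j\pi_{i_j}$. Then $\sum_{v\in S_g}\pi_v(z)=1$ for all $z\in\mathbb R^d$. Each factor depends only on its own block, so for $z\in B$,
$$\sum_{v\in S_g}\pi_v(z+v)=\prod_{\mathcal B\subset g}\ \sum_{i\in\mathcal B}\pi_i(z+ae_i)\ \ge\ 1+\eta\,\mathbf 1[g\text{ is good for }z],\tag{8}$$
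where $\eta=\min\{1,3\beta as/16\}$.

**Comparison of mass.** Let $Q$ be any $B$-quantizer, and put $Z=X-Q_\kappa(X)\in B$. Let $E_g$ be the event that all of $S_g$ is absorbed at $X$. On $E_g$ we have $Z+v=X+v-Q_\kappa(X+v)$ for every $v\in S_g$. The laws of $X+v$ and $X$ are $o(1)$ apart in total variation. Therefore
$$\mathbb E\Big[\mathbf 1_{E_g}\sum_{v\in S_g}\pi_v(Z+v)\Big]\le\sum_{v\in S_g}\mathbb E\,\pi_v\big(X+v-Q_\kappa(X+v)\big)=1+o(1).$$
Combining this with (8) gives
$$(1+\eta)\Pr[E_g^c]\ge\eta\Pr[g\text{ is good for }Z]-o(1).$$
Average over the groups and let $R\to\infty$. We obtain
$$\mathrm{Fail}_\lambda(Q,\varepsilon B)\ge\frac{3\eta}{8}\ge c\min\{1,\varepsilon L\sqrt{ds}\}\ge c'\min\{1,\omega_d(\lambda)\sqrt d\,\varepsilon\}.$$
This proves part 2.

For the final assertion, note that every $B_\infty$-quantizer is a $B$-quantizer and that $(\varepsilon/\sqrt d)B\subset\varepsilon B_2$. Part 2 therefore gives $\mathrm{Fail}_\lambda(Q,\varepsilon B_2)\ge c\min\{1,\omega_d(\lambda)\varepsilon\}$. The matching upper bound follows from (4) and Theorem 2 with $r=1/(8\pi)$. ∎
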